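# How Much Depth Does a Cache Buy?

Claude

*Autonomous unpublished manuscript*

## Exact Depth–Cache Exponents for Recursive Reasoning

**Abstract.** A Transformer with a compressed key–value (KV) cache attends to only $s$ tokens per layer. Wang (2026) proposed that a $k$-step task then needs about $k/s$ layers, times a bandwidth factor, and asked whether this product structure extends to Boolean formulas and tree-structured lookups. We determine the optimal depth, up to a factor $n^{o(1)}$, for every formula obtained by iterating a Boolean gate and every cache size.

*(1) A product theorem.* We attach to each Boolean function $f$ a game value $G_\beta(f)$, for $0\le\beta\le1$. It satisfies $G_\beta(f\circ g)=G_\beta(f)G_\beta(g)$ exactly. Up to logarithmic factors, it is the cost of evaluating $f$ when a batch of $q$ reads costs $q^\beta$. The more obvious product formula, which splits the cache between $f$ and $g$, can be off by a quadratic factor. This also answers a question of Carolan, Gilani and Vempati on parallel quantum queries.

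*(2) The depth–cache law.* The $h$-fold iterate of $f$, on $n$ tokens, has optimal depth $n^{o(1)}\max_\beta G_\beta(f)^h/s^\beta$. The lower bound holds at every width and precision. We also classify the resulting curves, up to uniform approximation.

*(3) Nested lookups.* For if–then–else trees we find $G_\beta$ in closed form. At $s=k$, where the $k/s$ law predicts constant depth, the optimum is about $k^{0.281}$. For a variant of the task, the same curve holds on random inputs, even for controllers that score every token and keep the top $s$.

## 1 Introduction

Long-context inference is limited by the memory that the KV cache occupies, and many systems keep only a small set of tokens (Zhang et al., 2023). Wang (2026) models this by letting each layer attend to a shared set of $s$ tokens chosen by a controller. That paper gives a reachability bound of order $k/s$ for $k$-hop pointer chasing and conjectures an extra factor in narrow models. It also shows that its counting method cannot exceed $k/s$ at ordinary widths. Its Open Problem 9 asks what happens for formulas and tree-structured lookups.

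These tasks give the controller a real choice. Consider "if $c$ then $a_1$ else $a_0$", where $c$, $a_0$ and $a_1$ are expressions of the same kind. Cache spent on $c$ is always useful, but has diminishing returns. Cache spent on the two branches before $c$ is known is half wasted. The choice recurs at every node and every layer. *How much depth does the best allocation save?*

We answer this for every gate. The key is to measure a task under all the batch prices $q^\beta$, instead of at one cache size. A continuous version of this measure is multiplicative, and the power-law lower bounds it yields are together tight.

**Contributions.**

1. **Product theorem (Proposition 3.1, Theorem 3.2).** Depth does not compose by splitting the cache, but $G_\beta$ composes for all Boolean functions.
2. **Matching bounds (Theorems 3.3 and 3.4).** The depth exponent of a recursive formula is a Legendre transform of $\log G_\beta$. Every convex curve meeting the trivial constraints is a limit of such exponents.
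3. **An explicit curve (Theorems 3.5 and 3.7, Corollary 3.6).** We solve nested lookups and identify the gates for which the $k/s$ law holds.

**Relation to prior work.** Wang's model with a locality-respecting controller is, up to one layer, the deterministic parallel query model (Lemma 4.1; see Jeffery et al., 2017). For sequential queries, $D(f\circ g)=D(f)D(g)$ is known (Tal, 2013; Montanaro, 2014). This is the case $\beta=1$ of our product theorem, and our adversary extends theirs. For parallel queries, Carolan et al. (2024) prove composition theorems for special inner functions, including a deterministic one for inner functions of nearly full degree. We need no condition on either function.

The $\ell_{1/\beta}$ norm in our game appears in the work of Prasanna and Musicus (1996) on scheduling a known task graph with power-law speedups; see also Guermouche et al. (2014). Here the subtasks that are needed depend on the input, and power laws are a conclusion rather than an assumption.

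## 2 Setup

**Definition 2.1 (Cache-Transformer, after Wang).** The tokens are $0,1,\dots,n$. Token $0$ starts in a fixed state, and token $i\ge1$ starts in a state determined by $i$ and its input bit $x_i$. At each layer a controller selects a cache of at most $s$ tokens. The new state of a token is a function of its own state and the cached states. The answer is read from token $0$.

The controller is *locality-respecting* if its choice depends only on the states of token $0$ and of previously cached tokens. We write $L_s(F)$ for the least depth at which such a Transformer computes $F$ on all inputs. Width, precision and the number of heads are unrestricted.

**Definition 2.2 (Score-based controller).** At each layer every token receives a score. The score may depend on the layer, the token's position and state, and everything that a locality-respecting controller sees. The $s$ highest-scoring tokens are cached, with ties broken by position.

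Score-based controllers inspect uncached tokens. They appear only in Theorem 3.7.

**Definition 2.3 (Recursive tasks).** A *gate* is a nonconstant function $f:\{0,1\}^r\to\{0,1\}$ with $r\ge2$. The composition $f\circ g$ applies $f$ to $r$ copies of $g$ on disjoint inputs. The iterate $f^h=f\circ\cdots\circ f$ has $n=r^h$ inputs. Its serial cost is $k=D(f)^h$, where $D$ is decision-tree depth.

**Definition 2.4 (Batch cost).** A *batch algorithm* reads nonempty sets of variables, each chosen from the answers so far, until the value of $f$ is determined. Let $\mathsf D^{s\|}(f)$ be the least worst-case number of batches of size at most $s$. Let $\mathsf Q^{s\|}(f)\le \mathsf D^{s\|}(f)$ be its bounded-error quantum analogue. For unrestricted batch sizes $q_1,q_2,\dots$ and $\beta\in[0,1]$, put
$$C_\beta(f)=\min_{\text{algorithms}}\ \max_x\ \sum_t q_t^{\beta}.$$

**Definition 2.5 (Progress game).** Write $\|\cdot\|$ for the $\ell_{1/\beta}$ norm, which is $\ell_\infty$ at $\beta=0$. A solver maintains a vector $p\in[0,1]^r$, initially zero, and has two kinds of move:

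- *Advance* $p$ by a vector $w\ge0$, paying $\|w\|$. This reveals nothing.
- *Open* a coordinate with $p_i=1$, learning $x_i$ for free.

The solver must determine $f(x)$ in finitely many moves. The value $G_\beta(f)$ is the infimum, over strategies, of the worst-case total payment.

Consecutive advances can be merged, so $r$ advances suffice. We have $1\le G_\beta(f)\le r^\beta$ and $G_1(f)=D(f)$. Comparing norms gives $G_\beta\le G_{\beta'}\le r^{\beta'-\beta}G_\beta$ for $\beta\le\beta'$, so $G_\beta$ is continuous in $\beta$. Definitions 2.4 and 2.5 make sense over any finite alphabet.

## 3 Main Results

The proofs are in Section 4.

### 3.1 A product theorem

One way to evaluate $f\circ g$ is to run $f$ with batches of size $q$ and give each inner copy $s/q$ slots. Carolan et al. (2024, §1.2) ask whether the best such split is optimal up to constants in the quantum model. It is not, either classically or quantumly.

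**Proposition 3.1 (Splitting the cache is not optimal).** For every $k\ge2$ there are gates $f,g$ on $\mathrm{poly}(k)$ bits and an integer $s$ such that
$$\mathsf D^{s\|}(f\circ g)\le 2k,\qquad \min_{1\le q\le s}\ \mathsf Q^{q\|}(f)\,\mathsf Q^{\lceil s/q\rceil\|}(g)\ge k^2 .$$

The game value does compose.

**Theorem 3.2 (Product theorem).** For all gates $f,g$ and all $\beta\in[0,1]$:

(a) $G_\beta(f\circ g)=G_\beta(f)\,G_\beta(g)$;

(b) $G_\beta(f)\le C_\beta(f)\le 2\,G_\beta(f)\log_2^2\bigl(4G_\beta(f)\bigr)$.

### 3.2 The depth–cache law

Define
$$\Lambda_f(h,s)=\max_{0\le\beta\le1}\frac{G_\beta(f)^h}{s^\beta}.$$
The term $\beta=1$ is the reachability bound $k/s$.

**Theorem 3.3 (Depth–cache law).** For every gate $f$ of arity $r$ and all integers $h\ge2$ and $s\ge1$,
$$\Lambda_f(h,s)\ \le\ L_s(f^h)\ \le\ \Lambda_f(h,s)\cdot\exp\!\bigl(O_r(h^{2/3}\log^{1/3}h)\bigr).$$
The upper bound needs only one head and a constant number of bits per token.

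So at $s=\lceil n^\sigma\rceil$, with $\sigma\in[0,1]$, the optimal depth is $n^{\lambda_f(\sigma)+o(1)}$, where
$$\lambda_f(\sigma)=\max_{0\le\beta\le 1}\bigl(\log_rG_\beta(f)-\beta\sigma\bigr).$$
The whole curve is determined by a game on a single gate.

**Theorem 3.4 (Which curves occur).** The uniform closure of $\{\lambda_f: f\text{ a gate}\}$ is the set of continuous convex functions $\lambda$ on $[0,1]$ with slopes in $[-1,0]$ and $\lambda(1)=0$.

### 3.3 Nested lookups

Let $\mathrm{MUX}(c,a_0,a_1)=a_c$. Its iterate has $n=3^h$ tokens and serial cost $k=2^h$. Put $\beta_r=1-\log_r(r-1)$, so that $\beta_3\approx0.369$.

**Theorem 3.5 (Explicit values).** If $f$ depends on all $r$ of its inputs, then $G_\beta(f)=r^\beta$ for $\beta\le\beta_r$. For the multiplexer, $G_1=2$ and
$$G_\beta(\mathrm{MUX})=1+\bigl(1-2^{-\beta/(1-\beta)}\bigr)^{1-\beta}\qquad(\beta_3\le\beta<1).$$

**Corollary 3.6 (When the $k/s$ law holds).**

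(a) If $f$ depends on all its inputs, then $L_s(f^h)\ge(n/s)^{\beta_r}$. For such a gate, $L_s(f^h)=\lceil k/s\rceil\, n^{o(1)}$ holds at all cache sizes if and only if $D(f)=r$.

(b) For every $0<\sigma<1$, we have $\lambda_{\mathrm{MUX}}(\sigma)>\max(0,\log_32-\sigma)$. The curve $\lambda_{\mathrm{MUX}}$ does not consist of finitely many linear pieces.

The multiplexer curve persists without worst-case inputs or locality. Define a task $X_h$ on the complete ternary tree of height $h$. Each leaf holds a vector in $\mathbb F_2^{h+1}$, stored as one token per bit. A node of height $j$ whose children have values $c,a_0,a_1$ has value $c+a_{c[j]}$. The answer is coordinate $h+1$ of the root.

**Theorem 3.7 (Random inputs and score-based eviction).** Let $1\le s\le3^h$ and $\Lambda=\Lambda_{\mathrm{MUX}}(h,s)$. Then $L_s(X_h)\le\Lambda\cdot 2^{o(h)}$. Conversely, on uniformly random inputs, every depth-$L$ Cache-Transformer with a locality-respecting or score-based controller computes $X_h$ with probability at most
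$$\frac12+\frac{2L}{\Lambda}.$$

## 4 Proofs

### 4.1 Layers are batches

The first inequality below is Wang's trace-equivalence argument.

**Lemma 4.1.** For every gate $F$, $\ \mathsf D^{s\|}(F)\le L_s(F)\le \mathsf D^{s\|}(F)+1$.

*Proof.* By induction on $t$, the cache at layer $t$ is determined by the bits cached earlier. The state of token $i$ after layer $t$ is determined by $x_i$ and the bits cached through layer $t$. Reading each cache as a batch therefore determines the final state of token $0$.

Conversely, let each token store its bit and a marker that distinguishes position $1$ from position $2$. All layers but the last act as the identity, while the controller runs an optimal batch algorithm. In the last layer the controller caches position $1$ or $2$ according to the answer, and token $0$ copies the marker. ∎

### 4.2 Multiplicativity: proof of Theorem 3.2(a)

**Lemma 4.2 (Adversary).** In the progress game for $f$, openings can be answered so that $f$ stays undetermined as long as the total payment is below $G_\beta(f)$.

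*Proof.* Let $V$ be the infimum of the worst-case remaining payment from the current position. Initially $V=G_\beta(f)$, and $V=0$ once $f$ is determined. An advance lowers $V$ by at most its price. Opening is free, so at least one of its two answers does not lower $V$. Give that answer. Then the payment so far plus $V$ is always at least $G_\beta(f)$. ∎

*Lower bound.* Consider any solver for $f\circ g$. An advance has blocks $w_1,\dots,w_r$, one for each copy of $g$, and
$$\|(w_1,\dots,w_r)\|=\bigl\|(\|w_1\|,\dots,\|w_r\|)\bigr\|. \tag{1}$$
Let $c_j$ be the sum of $\|w_j\|$ over the advances so far. Maintain an outer game for $f$ with progress $p_j=\min(1,c_j/G_\beta(g))$. By (1), the outer payment is at most the actual payment divided by $G_\beta(g)$.

While $p_j<1$, answer openings in copy $j$ by Lemma 4.2. Immediately after the advance that makes $p_j=1$, that copy is still undetermined, because advances reveal nothing. Now open $j$ in the outer game and obtain a bit $b$ from the outer adversary. Fix a completion of copy $j$ with value $b$, and use it for all later answers in that copy.

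Suppose the actual payment is below $G_\beta(f)G_\beta(g)$. Then $f$ is undetermined in the outer game, and every copy not opened there can still take either value. So $f\circ g$ is undetermined.

*Upper bound.* Take strategies for $f$ and $g$ with worst-case payments $\gamma_f$ and $\gamma_g$. Carry out each outer advance $w$ over one unit of time. During it, copy $j$ follows the inner strategy at speed $\gamma_gw_j$, where speed is inner payment per unit time. A copy that has finished rests.

By (1), the joint velocity has norm at most $\gamma_g\|w\|$. It is piecewise constant with finitely many pieces, so this is a legal sequence of moves. When the outer progress $p_j$ reaches $1$, copy $j$ has been allotted $\gamma_g$ and has finished. Its value answers the outer opening. The total payment is at most $\gamma_f\gamma_g$. ∎

### 4.3 Rounding: proof of Theorem 3.2(b)

A batch of $q$ new variables is an advance of norm $q^\beta$ followed by openings. Hence $G_\beta\le C_\beta$.

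For the other direction, take a strategy with worst-case payment $\gamma\ge1$. Parametrize its play by the payment $t$ made so far, so that $\|p(t')-p(t)\|\le t'-t$ for $t\le t'$. Let $J=\lfloor\log_2(2\gamma)\rfloor+1$. Call an interval $[a2^{j-1},(a+1)2^{j-1}]$ *dyadic* if $a\ge0$ and $0\le j<J$ are integers.

Simulate the strategy. Whenever $t$ reaches the right end of a dyadic interval $I$, read in one batch all unread variables whose progress grew by at least $1/(2J)$ during $I$. Do this before any opening at time $t$.

*Every opening can be answered.* Suppose $i$ is opened at time $t$. The binary expansion of $\lfloor2t\rfloor<2^J$ splits $[0,t]$ into at most $J$ dyadic intervals and a remainder shorter than $1/2$. Coordinate $i$ gains $1$ in total and less than $1/2$ in the remainder. It therefore gains at least $1/(2J)$ in one of the dyadic intervals, and has already been read.

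*Cost.* If the batch for $I$ has size $q\ge1$, then $q^\beta/(2J)\le|I|$. The completed intervals of any one length have total length at most $\gamma$. Summing over the $J$ lengths bounds the cost by $2J^2\gamma\le2\gamma\log_2^2(4\gamma)$. Let $\gamma$ decrease to $G_\beta(f)$. ∎

**Remark 4.3.** This proof and the upper bound in §4.2 hold unchanged over any finite alphabet.

### 4.4 From batch prices to a fixed cache: proof of Theorem 3.3

A depth-$L$ Transformer gives a batch algorithm of cost at most $Ls^\beta$. By Theorem 3.2,
$$G_\beta(f)^h=G_\beta(f^h)\le C_\beta(f^h)\le Ls^\beta .$$
This is the lower bound.

The converse needs more, because a strategy that is cheap at price $q^\beta$ may use batches far from size $s$. We let each subtask choose its own $\beta$ from the share of cache it receives.

For real $s>0$, let $T_s(F)$ be the least $T$ such that some batch algorithm for $F$ always uses at most $T$ batches and at most $sT$ reads. For integer $s$, splitting large batches (Brent, 1974) gives $\mathsf D^{s\|}(F)\le2T_s(F)$.

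**Lemma 4.4 (Steering).** Let $F_1,\dots,F_m$ be functions over a finite alphabet, each of arity at most $N$, where $N\ge2$. Let $\psi$ be continuous and concave on $[0,1]$, with $\ln C_\beta(F_j)\le\psi(\beta)$ for all $j$ and $\beta$. Then for all $s>0$,
$$\ln T_s(F_m\circ\cdots\circ F_1)\le\max_\beta\bigl(m\psi(\beta)-\beta\ln s\bigr)+\tfrac12\sqrt m\,\ln N .$$

*Proof.* Put $K=\sqrt m\ln N$ and $\varepsilon=(\ln N)^2/(4K)$, and define
$$u_j(y)=\max_{0\le\beta\le1}\bigl(j\psi(\beta)+K\beta(1-\beta)-\beta y\bigr).$$
Let $\beta_*$ attain this maximum. By strong concavity, the objective at any $\beta$ is at most $u_j(y)-K(\beta-\beta_*)^2$. Adding $\beta z$ and maximizing over $\beta$ gives
$$u_j(y-z)\le u_j(y)+\beta_*z+\frac{z^2}{4K}. \tag{2}$$

Let $g_j=F_j\circ\cdots\circ F_1$, with $g_0$ a single variable. We claim that
$$\ln T_{e^y}(g_j)\le u_j(y)+j\varepsilon\qquad\text{for all real }y.$$
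For $j=0$, the left side is at most $\max(0,-y)\le u_0(y)$.

Assume the claim for $j$. Fix $s=e^y$ and the corresponding $\beta_*$. Run an algorithm attaining $C_{\beta_*}(F_{j+1})$. To answer a batch of size $q$, run $q$ copies of the algorithm attaining $T_{s/q}(g_j)$ side by side. This takes at most $T_{s/q}(g_j)$ batches and $sT_{s/q}(g_j)$ reads. Apply (2) with $z=\ln q_t\in[0,\ln N]$:
$$
\begin{aligned}
T_s(g_{j+1})&\le\max_x\sum_tT_{s/q_t}(g_j)\\
&\le e^{u_j(y)+(j+1)\varepsilon}\max_x\sum_tq_t^{\beta_*}\\
&\le e^{u_j(y)+\psi(\beta_*)+(j+1)\varepsilon}.
\end{aligned}
$$
Since $u_j(y)+\psi(\beta_*)\le u_{j+1}(y)$, the claim follows. To finish, use $\beta(1-\beta)\le1/4$ and $K/4+m\varepsilon=\frac12\sqrt m\ln N$. ∎

Let $\eta(\beta)=\ln G_\beta(f)\in[0,\ln r]$, and let $\hat\eta$ be its least concave majorant, which is continuous. An affine function lies above $\eta$ exactly when it lies above $\hat\eta$. Hence
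$$\max_\beta\bigl(h\hat\eta(\beta)-\beta\ln s\bigr)=\ln\Lambda_f(h,s).$$

Group the $h$ levels into $m=\lceil h/B\rceil$ blocks of height at most $B$. By Theorem 3.2, each block $F_j$ satisfies
$$\ln C_\beta(F_j)\le B\hat\eta(\beta)+c_B,\qquad c_B=\ln\bigl(2\log_2^2(4r^B)\bigr).$$
Apply Lemma 4.4 with $N=r^B$, and use $mB\le h+B$:
$$\ln T_s(f^h)\le\ln\Lambda_f(h,s)+B\ln r+mc_B+\tfrac12\sqrt m\,B\ln r .$$
With $B=\lceil h^{1/3}\ln^{2/3}h\rceil$, the last three terms are $O_r(h^{2/3}\log^{1/3}h)$. Lemma 4.1 completes the proof. ∎

### 4.5 Pointer chasing as a gate: proofs of Proposition 3.1 and Theorem 3.4

Let $M=2^\ell$. The gate $P_{k,M}$ takes the $M\ell$-bit table of a map $\pi:\{0,1\}^\ell\to\{0,1\}^\ell$ and returns the first bit of $\pi^k(0)$. The next lemma collects standard facts, proved here in the form we need. Part (b) is the hybrid argument of Bennett et al. (1997); compare Chung et al. (2021) and Carolan et al. (2024).

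**Lemma 4.5.**

(a) $\min\bigl(k,(M/2)^\beta\bigr)\le C_\beta(P_{k,M})\le\ell\min(k,M^\beta)$.

(b) If $k\ge2$ and $1\le q\le M/(300k^3)$, then $\mathsf Q^{q\|}(P_{k,M})\ge k$.

*Proof.* (a) For the upper bound, either follow the chain or read everything at once. The lower bound is trivial at $\beta=0$. For $\beta>0$, a cheaper algorithm would always use fewer than $k$ batches. It would also use fewer than $M/2$ reads, because $(\sum q_t)^\beta\le\sum q_t^\beta$.

An adversary reveals whole pointers and maintains an unread frontier node, initially $0$. A newly read node other than the frontier points to itself. If the frontier is read, it points to a node that is still unread after the batch, and that node becomes the frontier.

At the end, the frontier is $\pi^t(0)$ for some $t<k$, and there are unread nodes with either first bit. Point the frontier to such a node and that node to itself. Both outputs are possible, a contradiction.

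(b) Choose disjoint sets $Z_1,\dots,Z_{k-1}$ of nonzero nodes, each of size at least $M/(2k)$. Put $z_0=0$. Independently, draw $z_i$ uniformly from $Z_i$ for $1\le i<k$, and $z_k$ uniformly from all nodes. Let $\pi_t$ send $z_{i-1}$ to $z_i$ for $i\le t$ and every other node to $0$. The true input is $\pi_k$.

Compare a $(k-1)$-round algorithm with a reference run whose round $t$ queries $\pi_t$. The reference state before round $t$ depends only on $z_1,\dots,z_{t-1}$. The tables $\pi_t$ and $\pi_k$ differ only at $z_t,\dots,z_{k-1}$, and a fixed batch touches one of these nodes with probability at most $2kq/M$. So swapping the oracle in round $t$ moves the reference state by at most $2\sqrt{2kq/M}$ in expectation.

By the triangle inequality, the two final states are at expected distance at most $2k\sqrt{2kq/M}<1/6$. The reference run is independent of $z_k$. The algorithm therefore succeeds with probability below $2/3$. ∎

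*Proof of Proposition 3.1.* Take the least $M=2^\ell\ge2$ with $M\ge1200k^5\ell^2$, and set
$$s=2\ell^2M,\qquad q_0=1200k^3\ell^2,\qquad W=2k^2q_0 .$$
Then $W\ell\le s\le M^2/(300k^3)$. Let $g=P_{k,M}$, and let $f$ be the XOR of $P_{k,M^2}$ with $W$ further bits.

To evaluate $f\circ g$, first follow the outer chain. Each hop needs $2\ell$ copies of $g$, which together have $s$ bits and are read in one batch. Then follow the remaining $W$ inner chains simultaneously, using $k$ batches of at most $W\ell$ bits. This takes $2k$ batches in all.

If $q\le q_0$, then $\mathsf Q^{q\|}(f)\ge W/(2q)\ge k^2$, since parity on $W$ bits needs at least $W/2$ quantum queries (Beals et al., 2001). If $q_0<q\le s$, then $\lceil s/q\rceil\le2s/q_0=M/(300k^3)$. In that case Lemma 4.5(b) shows that both factors are at least $k$. ∎

*Proof of Theorem 3.4.* Each $\lambda_f$ is a maximum of affine functions with slopes in $[-1,0]$. Also $\lambda_f(1)=0$, because $G_\beta\le r^\beta$ and $G_0=1$. These properties pass to uniform limits.

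Conversely, given such a $\lambda$, put $\zeta(\beta)=\min_{0\le\sigma\le1}(\lambda(\sigma)+\beta\sigma)$. This function is concave, has slopes in $[0,1]$, and vanishes at $0$. Taking supporting lines of $\lambda$ shows that
$$\lambda(\sigma)=\max_{0\le\beta\le1}\bigl(\zeta(\beta)-\beta\sigma\bigr).$$
It therefore suffices to approximate $\zeta$ uniformly by functions $\log_rG_\beta(f)$.

Fix $m$. For $1\le i\le m$, let $\delta_i$ be the length of the initial interval on which the right derivative $\zeta'$ is at least $i/m$. Then $\frac1m\sum_i\mathbf 1[\beta<\delta_i]$ is within $1/m$ of $\zeta'$ almost everywhere. Integrating gives
$$\Bigl|\zeta(\beta)-\frac1m\sum_i\min(\beta,\delta_i)\Bigr|\le\frac1m .$$

Let $f=P_{k_1,M}\circ\cdots\circ P_{k_m,M}$ with $k_i=\lceil M^{\delta_i}\rceil$. Its arity is $r=(M\ell)^m$. By Lemma 4.5(a) and Theorem 3.2, $\log_rG_\beta(f)$ tends to $\frac1m\sum_i\min(\beta,\delta_i)$ uniformly as $M\to\infty$. Now let $m\to\infty$. ∎

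### 4.6 The multiplexer: proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* The case $\beta=0$ is immediate, so let $\beta>0$ and $\rho=1/\beta$. At the solver's first opening, one coordinate has progress $1$. Let $j$ be the least advanced of the others, with progress $a$. The solver has paid at least $(1+(r-1)a^\rho)^\beta$ and has learned nothing.

Choose an input on which $f$ is sensitive to $j$. The solver must open $j$, which costs at least $1-a$ more. Thus
$$G_\beta(f)\ge\min_{0\le a\le1}\Bigl[(1+(r-1)a^\rho)^\beta+1-a\Bigr]. \tag{3}$$
The bracket is convex in $a$, with derivative $(r-1)r^{\beta-1}-1$ at $a=1$. For $\beta\le\beta_r$ this is nonpositive, so the minimum is $r^\beta$. This matches the trivial upper bound.

For MUX, (3) is an equality: advance to $(1,a,a)$, open the selector, and finish the selected branch. Let $\beta_3\le\beta<1$, $\theta=1-\beta$ and $Z=1+2a^\rho$. The derivative of the bracket is $2(a^\rho/Z)^\theta-1$. It vanishes when $a^\rho/Z=2^{-1/\theta}$, which is feasible because $2^{-1/\theta}\le1/3$. At that point,
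$$1/Z=1-2^{-\beta/\theta},\qquad a=Z^\beta\,2^{-\beta/\theta}.$$
The minimum is therefore $Z^\beta+1-a=1+Z^{-\theta}$, as stated. ∎

*Proof of Corollary 3.6.* (a) Take $\beta=\beta_r$ in Theorem 3.3. If $D(f)<r$, the resulting bound is a positive power of $n$ at $s=k$. If $D(f)=r$, then $k=n$, and $n/s\le L_s(f^h)\le\lceil n/s\rceil+1$.

(b) Positivity follows from (a). For $0<\theta\le\log_32$, Theorem 3.5 gives $G_{1-\theta}\ge2(1-2^{-1/\theta})$. Hence
$$\lambda_{\mathrm{MUX}}(\sigma)\ge\log_32-\sigma+\theta\sigma+\log_3(1-2^{-1/\theta}).$$
For small $\theta$, this exceeds $\log_32-\sigma$.

Suppose the curve were affine with slope $-b$ on an interval starting at $0$. The strict inequality forces $b<1$. At an interior point of the interval, the maximizing $\beta$ must equal $b$, so $\log_3G_b=\lambda_{\mathrm{MUX}}(0)=\log_32$. But $G_b<2$ for every $b<1$. ∎

### 4.7 Random inputs: proof of Theorem 3.7

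*Upper bound.* Treat each leaf vector as one symbol. The strategy of §4.6 evaluates every gate of $X_h$ with payment at most $G_\beta(\mathrm{MUX})$. By Remark 4.3, every block of height at most $B$ satisfies the bound on $C_\beta$ used in §4.4. Lemma 4.4 then gives $\Lambda\cdot2^{o(h)}$ batches of $s$ leaves. Each takes at most $h+1$ layers to read.

*Simulating the controller.* We convert the Transformer into an algorithm that reads whole leaves. Its batches will have size at most $2s$, and their expected number will be at most $2L$. For a locality-respecting controller this follows from the proof of Lemma 4.1.

For a score-based controller, suppose the earlier caches and their bits are known. Then each token's score is a known function of its own bit. Take the $2s$ unread tokens with the highest attainable scores, breaking ties by position, and read their leaves. If fewer remain, read them all. Repeat until at least $s$ of the chosen tokens attain their higher score, or nothing is unread.

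Unread bits are independent and uniform, so each repetition is the last with probability at least $1/2$. At the end, every unread token is outranked by $s$ read tokens. The cache and its bits are therefore known.

*A potential.* Since $s\le3^h$, the maximum defining $\Lambda$ is attained at some $\beta\ge\beta_3$. Fix this $\beta$, and put $G=G_\beta(\mathrm{MUX})$ and $\omega=G-1$. By Theorem 3.5, the vector $(\omega,\frac12,\frac12)$ has $\ell_{1/(1-\beta)}$ norm $1$. Hölder's inequality gives
$$\omega q_c^\beta+\tfrac12q_0^\beta+\tfrac12q_1^\beta\le(q_c+q_0+q_1)^\beta. \tag{4}$$

The value of a node $v$ of height $j$ is the sum of a set $U(v)$ of leaves. This set depends only on coordinates $1,\dots,j$ of the leaves. Call $v$ *finished* if all of $U(v)$ has been read. Equivalently, an internal node is finished when its selector child $c$ and its selected child $a_{c[j]}$ are finished. So the algorithm knows which nodes are finished, and knows their values.

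Let $\Phi$ be $1$ on read leaves and $0$ on unread leaves. For an internal node of height $j$, put
$$
G\,\Phi(v)=\omega\,\Phi(c)+
\begin{cases}
\tfrac12\Phi(a_0)+\tfrac12\Phi(a_1)&\text{if $c$ is unfinished},\\[2pt]
\Phi(a_{c[j]})&\text{if $c$ is finished}.
\end{cases}
$$
Then $\Phi$ is nonnegative, starts at $0$, and equals $1$ on finished nodes. Given the set of read leaves, $\Phi(v)$ and whether $v$ is finished depend only on their coordinates $1,\dots,j$.

*Claim.* Given any history, reading $q$ specified new leaves below $v$ raises $\Phi(v)$ by at most $q^\beta/G^j$ in expectation.

The claim is clear for leaves. If $c$ was already finished, it follows by induction applied to the selected child.

Otherwise, condition on the coordinates below $j$ of the new leaves. This fixes the new potentials of the three children, and whether $c$ becomes finished. If it does, then $U(c)$ is fixed and contains a new leaf, so $c[j]$ is uniform. In either case, the expected new value of $\Phi(v)$ is given by the first line of the definition. Induction and (4) prove the claim.

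*Conclusion.* Summing over batches,
$$\Pr[\text{root finished}]\le\mathbb E\,\Phi(\text{root})\le \frac{2L(2s)^\beta}{G^h}\le\frac{4L}{\Lambda}.$$
If the root is unfinished, condition also on coordinates $1,\dots,h$ of all leaves. The answer is then a sum that includes coordinate $h+1$ of an unread leaf, so it is uniform. The success probability is at most $\frac12+2L/\Lambda$. ∎

## 5 Comparison of Bounds

The table lists depth exponents $\log_nL$ for nested lookups. The last row is the simple strategy that reads each bottom subtree of size about $s$ in one layer and evaluates the rest serially.

| Cache size | $1$ | $n^{1/4}$ | $n^{1/2}$ | $k\approx n^{0.631}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|---|---|
| Reachability bound $\lceil k/s\rceil$ | 0.631 | 0.381 | 0.131 | 0 | 0 | 0 |
| **Optimal depth** | **0.631** | **0.428** | **0.256** | **0.177** | **0.112** | **0** |
| Whole-subtree reading | 0.631 | 0.473 | 0.315 | 0.233 | 0.158 | 0 |

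The middle row is a numerical evaluation of Theorems 3.3 and 3.5.

## 6 Related Work

**Rounds and queries.** Pointer chasing is known to resist parallel queries. Carolan et al. (2024, Lemma 76) prove that $\Omega(\min(k,n/(sk)))$ rounds are needed on random permutations, and Huseynzade (2025) gives an exact tradeoff between rounds and total reads. By the simulation in Lemma 4.1, the former bound rules out Wang's windowed-doubling upper bound for locality-respecting controllers when $s$ and $k$ are large and $sk^2\ll n$. We do not use that upper bound.

Li et al. (2026) show that lookups in a tree whose guards are read directly take $\Theta(\max(1,\log n/\log(s+1)))$ rounds. In our task the guards are themselves recursive, and the depth is polynomial.

**Iterated functions and speculation.** Al-Dhalaan and Ben-David (2026) and Chiruvella et al. (2026) study growth rates of sequential query measures under iteration. Spending spare processors on work that may not be needed is an old idea in game-tree search (Karp and Zhang, 1989) and processor design (Uht and Sindagi, 1995). The function $u_j$ in Lemma 4.4 is modeled on Hopf's (1965) formula for Hamilton–Jacobi equations with convex initial data.

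## 7 Discussion

**What becomes of the product structure.** For recursive Boolean formulas, the answer to Wang's Open Problem 9 has two parts. There is no bandwidth factor, since constant width is within one layer of unlimited width. There is instead an exact product across the levels of the formula, one for each $\beta$. Reachability is the member $\beta=1$ of this family. The other members can exceed it polynomially at any width, and no lower bound can exceed the best of them by more than $n^{o(1)}$.

**Limitations and scope.** As in Wang's model, the controller is computationally unrestricted and may cache a token that it left out earlier. Our upper bounds use both freedoms, while the lower bounds hold for any weaker controller. The factor $n^{o(1)}$ can be large at practical sizes. Apart from Theorem 3.7, the depth laws concern exact computation on worst-case inputs.

**Open problems.**

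1. Can the factor $n^{o(1)}$ in Theorem 3.3 be made polylogarithmic?
2. Is there a single-gate formula for randomized depth? Partial information about a subformula can then be useful, and the progress game does not model it.
3. What replaces Theorem 3.3 for unbalanced formulas, or for circuits with shared subproblems?
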